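\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\im}{\operatorname{Im}}

\title{\bf A Global Max-Plus Fundamental Solution for the Time-Varying Operator Differential Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande obtained the max-plus fundamental solution of the matrix differential Riccati equation (DRE) from three coupled equations, assuming controllability and a particular solution that does not escape. We extend this representation to Hilbert space and remove both assumptions. Started from the imaginary unit, the three equations are solvable for at least as long as any solution of the DRE exists. For parabolic systems they are solvable for all time, whatever the signs of the weights, if the principal part has an Osgood modulus of continuity in time. Their solution gives the max-plus kernel whenever some continuous terminal payoff has a finite value, and it continues every solution of the DRE through its escape times.

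The Osgood condition is sharp. For each modulus that violates it, there is a parabolic DRE that has no solution on a long interval, whatever the terminal value. The growth bound we obtain is also optimal, up to constants.
\end{abstract}

\section{Introduction}

A fundamental solution of the differential Riccati equation (DRE) is computed once and then yields the solution for any terminal value by algebraic operations.

Fleming and McEneaney \cite{FM} introduced the max-plus kernel of a control problem, and McEneaney \cite{M} built a max-plus fundamental solution for the time-invariant matrix DRE. Deshpande \cite{D} computed the kernel for time-varying matrices from a triple $(P,S,Q)$. His theorem requires controllability on every subinterval, and it assumes that the particular solution $P$ exists. He also conjectured that his propagation formula can pass through singularities. Dower and Zhang \cite{DZ} characterized escape times for constant matrices under similar assumptions. In Hilbert space the closest result is that of Dower and McEneaney \cite{DM}. It concerns constant coefficients and a nonnegative state weight, and needs a particular solution whose increments from its starting value are coercive. It propagates data lying coercively above that value, on a horizon where both solutions exist.

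Here we construct a fundamental solution for the time-varying operator DRE without these restrictions. It is the triple with $P_T=i$. Theorem \ref{thm:global} shows that no other choice lives longer. It also shows that this triple exists for all time for a large class of systems, including heat and wave equations. Theorem \ref{thm:real} proves the kernel formula of \cite{D} without controllability. Theorem \ref{thm:kernel} replaces the real particular solution by the global triple, and gives a necessary and sufficient condition for the control problem to be nontrivial. Theorem \ref{thm:dre} establishes the continuation conjectured in \cite{D}, for operators. Theorem \ref{thm:sharp} shows that the regularity assumption and the growth bound cannot be improved.

For matrices, several ingredients are classical. Symplectic matrices preserve Siegel's half-space \cite{Si}, so a solution with positive definite imaginary part never escapes. This fact underlies Gaussian beams \cite{R}, and it suggested our terminal value. Matrix solutions are continued past escape times in \cite{SW,MD}, and quadratic functionals without controllability are studied in \cite{K}. For a parabolic system, however, the Hamiltonian equations are ill posed in both directions of time. There is no symplectic transition operator, and by Theorem \ref{thm:sharp} the non-escape property can be false. We recover it from a quadratic form that is monotone along Hamiltonian trajectories. The weight in this form comes from work on unique continuation by Tarama \cite{T} and Del Santo and Prizzi \cite{DP}, in the line begun by Lions and Malgrange \cite{LM}.

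\section{Optimal control problem}

Let $X$ be a real separable Hilbert space, complexified when necessary. We write $y'x$ for the complex \emph{bilinear} extension of the inner product, $y^*x$ for the Hermitian one, and $|x|$ for the norm. A prime on an operator denotes the transpose, and $p$ is symmetric if $p'=p$. Scalars stand for multiples of the identity. On an arbitrary interval $[t_0,T]$, consider the DRE
\begin{equation}\label{dre}
-\dot p=A(t)'p+pA(t)+C(t)+p\Sigma(t)p .
\end{equation}
The standing assumption is as follows.
\begin{equation}\tag{A}\label{A}
\begin{minipage}{0.86\linewidth}
The equation $\dot\xi=A(t)\xi$ has a real evolution family $\Phi(t,s)\in\cL(X)$, $s\le t$, with $\Phi$ and $\Phi'$ strongly continuous. The operators $C(t),\Sigma(t)\in\cL(X)$ are real, symmetric, strongly measurable and uniformly bounded.
\end{minipage}
\end{equation}
Linear equations are understood in the mild (variation of constants) sense. A solution of \eqref{dre} on $[a,b]$ is a strongly continuous family of bounded symmetric operators, possibly complex, with
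\begin{equation}\label{mild}
p_t=\Phi(b,t)'p_b\Phi(b,t)+\int_t^b\Phi(s,t)'(C+p_s\Sigma p_s)\Phi(s,t)\,ds .
\end{equation}
The usual contraction argument (cf.\ \cite[Theorem 2.4]{DM}) gives a unique solution for a time depending only on $\|p_b\|$ and the bounds in \eqref{A}. A solution therefore continues backwards as long as its norm stays bounded.

When $\Sigma=\sigma\sigma'$, with $\sigma(t)\in\cL(U,X)$ strongly measurable and bounded and $U$ a real separable Hilbert space, the associated dynamics and payoff are
\begin{equation}\label{control}
\dot\xi=A\xi+\sigma u,\quad \xi_{t_1}=x,\qquad
J_{t_1}^{t_2}(x,u)=\half\int_{t_1}^{t_2}\big(\xi'C\xi-|u|^2\big)\,ds .
\end{equation}
For $\Sigma$ of any sign, an \emph{extremal} is a continuous solution $w=(\xi,\eta)$ of
\begin{equation}\label{ham}
\dot\xi=A\xi+\Sigma\eta,\qquad -\dot\eta=A'\eta+C\xi .
\end{equation}
Following \cite{D}, we complete a solution $P$ of \eqref{dre} to a \emph{triple} $(P,S,Q)$ by
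\begin{equation}\label{triple}
-\dot S=(A+\Sigma P)'S,\qquad -\dot Q=S'\Sigma S,\qquad S_T=1,\quad Q_T=0 .
\end{equation}
The triple with $P_T=i$ is called \emph{canonical}.

By a \emph{modulus} we mean either a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$, or the function $\omega(r)=r^2$. Let $\cV\subset X\subset\cV^*$ be a densely embedded separable Hilbert space with norm $\|v\|\ge|v|$, and let $\kappa\ge1$. The parabolic systems we treat are the following.
\begin{equation}\tag{P}\label{P}
\begin{minipage}{0.86\linewidth}
$A=-H+B$, with $H(t),B(t)\in\cL(\cV,\cV^*)$ real and strongly measurable. $H(t)$ is symmetric, $\kappa^{-1}\|v\|^2\le v'H(t)v\le\kappa\|v\|^2$, and $\|H(t)-H(s)\|\le\kappa\,\omega(|t-s|)$ for $|t-s|\le1$. If $\omega$ is concave, $|y'Bv|\le\kappa(\|v\||y|+|v|\|y\|)$. If $\omega(r)=r^2$, which makes $H$ constant, $|y'Bv|\le\kappa|v||y|$. Finally, $C$ and $\Sigma$ are as in \eqref{A}, with norms at most $\kappa$.
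\end{minipage}
\end{equation}
We use Lions' variational theory \cite[Chapter III]{L}. Under \eqref{P}, the forward equation for $A$ and the backward equation for $A'$, with data in $X$ and forcing in $L_2(X)$, are well posed in $L_2(\cV)\cap H^1(\cV^*)\subset C(X)$. In this space $\frac{d}{dt}|\xi|^2=2\xi'\dot\xi$ for real $\xi$. These solutions are the mild ones, and \eqref{A} holds.

Put $s_*=\int_0^1dr/\omega(r)$. On $[0,s_*)$ define $\rho>0$ and $F$ by
\[
\dot\rho=-\omega(\rho),\quad\rho(0)=1,\qquad F(s)=\int_0^s\frac{dr}{\rho(r)},
\]
and set $F=\infty$ on $[s_*,\infty)$. As $s\uparrow s_*$ we have $\rho\to0$, and $F\to\infty$ because $|\dot\rho|\le1$. The Osgood condition is
\begin{equation}\tag{O}\label{O}
s_*=\infty .
\end{equation}
For example, $F(s)=s+s^2/2$ when $\omega(r)=r^2$, and $F(s)=e^s-1$ when $\omega(r)=r$.

\begin{theorem}\label{thm:global}
Assume \eqref{A}. No sign condition is imposed on $C$ or $\Sigma$.
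\begin{enumerate}
\item[(a)] If \eqref{dre} has any solution on $[t_1,T]$, then the canonical triple exists on $[t_1,T]$. Wherever it exists, $1+2iQ_t$ is unitary and $\|S_t\|^2\le\|P_t\|$.
\item[(b)] Under \eqref{P} and \eqref{O}, the canonical triple exists on all of $[t_0,T]$, and
\begin{equation}\label{growth}
\|P_t\|\le3\exp F\big(c(1+T-t)\big),
\end{equation}
where $c$ depends only on $\kappa$ and $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lemmas used here are proved in the appendix. Suppose that the canonical triple exists on $[t,T]$. By \eqref{dual}, applied to $\xi$ and the complex conjugate of $\eta$, the quantity $\im\xi^*\eta$ is constant along every extremal.

The extremal with parameters $(0,z)$ in Lemma \ref{lem:param} thus has $\im\xi_T^*\eta_T=0$. Hence
\[
|(1+2iQ_t)z|=|\eta_T+i\xi_T|=|\eta_T-i\xi_T|=|z| .
\]
The adjoint of the symmetric operator $1+2iQ_t$ is its complex conjugate, which is also an isometry. So $1+2iQ_t$ is unitary.

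The extremal with parameters $(x,0)$ has $\eta_t=P_tx$ and $\eta_T=i\xi_T$, so
\begin{equation}\label{flux}
|S_t'x|^2=|\xi_T|^2=\im x^*P_tx\le|x|\,|P_tx| .
\end{equation}
This bounds $S_t$. Let $(\tilde P,\tilde S,\tilde Q)$ be any triple on $[t_1,T]$, and let $t\ge t_1$. Describing the same extremal by this triple gives $P_tx=\tilde P_tx+\tilde S_t(i-\tilde P_T)\xi_T$. By \eqref{flux}, $\|P_t\|\le c_1+c_1\|P_t\|^{1/2}$ with $c_1$ independent of $t$. So $P$ cannot escape in $[t_1,T]$, which proves (a).

For (b), apply Lemma \ref{lem:mono} on $[t,T]$ to this extremal, with a fixed admissible $s_0$. Since $|w_T|^2=2|\xi_T|^2$, \eqref{flux} gives
\[
|P_tx|^2\le|x|^2+2e^{2\phi(T)}|x|\,|P_tx| .
\]
Therefore $\|P_t\|\le3e^{2\phi(T)}$. Moreover $2\phi(T)\le F(s_0+\beta(T-t))$. This proves \eqref{growth}, which excludes escape.
\end{proof}

\begin{remark}\label{rem:scope}
Assumptions \eqref{P} and \eqref{O} hold for all bounded measurable matrix coefficients, with $\cV=X$ and $H=1$. They also hold for parabolic operators in divergence form whose symmetric, uniformly elliptic leading coefficients are Osgood continuous in $t$ with values in $L_\infty$, and whose lower order coefficients are bounded and measurable.

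Suppose next that $A=A_0+B(t)$ with $B$ bounded on $X$. If $A_0$ generates a group, put $R_t=e^{(t-T)A_0}$. If $A_0$ is a normal generator with skew-adjoint part $A_1$, put $R_t=e^{(t-T)A_1}$. The substitution $\xi=R_t\zeta$ replaces $(p,C,\Sigma)$ by $(R'pR,\,R'CR,\,R^{-1}\Sigma R'^{-1})$ and produces a system satisfying \eqref{P} with $\omega(r)=r^2$. So the canonical triple is global for wave and Schr\"odinger equations too.
\end{remark}

\section{Max-Plus Fundamental Solution}

In this section $\Sigma=\sigma\sigma'$, and $x$, $y$, $u$ are real. For the problem \eqref{control}, define
\[
\cS_{t_1}^{t_2}[\psi](x)=\sup_{u\in L_2}\big\{J_{t_1}^{t_2}(x,u)+\psi(\xi_{t_2})\big\},\qquad
I_{t_1}^{t_2}(x,y)=\sup_{u:\ \xi_{t_2}=y}J_{t_1}^{t_2}(x,u),
\]
with $\sup\emptyset=-\infty$. Sorting the controls by their end points gives the max-plus integral representation of \cite{FM},
\[
\cS_{t_1}^{t_2}[\psi](x)=\sup_y\big\{I_{t_1}^{t_2}(x,y)+\psi(y)\big\},\qquad\psi:X\to\mathbb R .
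\]

\subsection{Computing the max-plus kernel}

Let $Q$ be a bounded normal operator with spectrum in the closed upper half-plane, and let $Q^{1/2}$ be its principal square root. Put
\[
Q^{-1}[d]=g'g\quad\text{if } d=Q^{1/2}g \text{ with } g\perp\ker Q,
\]
and $Q^{-1}[d]=+\infty$ if $d$ is not in the range of $Q^{1/2}$. In the latter case, an expression containing $-Q^{-1}[d]$ is read as $-\infty$. We begin with real triples, for which we write $V_t(x;z)=\half x'P_tx+x'S_tz+\half z'Q_tz$.

\begin{theorem}\label{thm:real}
Assume \eqref{A}. Let $(P,S,Q)$ be a real triple on $[t_1,T]$, let $t_1<t_2\le T$, and suppose that $S_{t_2}'$ is injective. Then
\begin{align*}
I_{t_1}^{t_2}(x,y)&=\inf_{z\in X}\big[V_{t_1}(x;z)-V_{t_2}(y;z)\big]\\
&=\half x'P_{t_1}x-\half y'P_{t_2}y-\half(Q_{t_1}-Q_{t_2})^{-1}\big[S_{t_2}'y-S_{t_1}'x\big].
\end{align*}
The injectivity is automatic if $t_2=T$, or if \eqref{P} and \eqref{O} hold.
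\end{theorem}

\begin{proof}
Put $v=u-\sigma'P\xi$. For fixed $x$ the map $u\mapsto v$ is a bijection of $L_2$, inverted by solving $\dot\xi=(A+\Sigma P)\xi+\sigma v$. Lemma \ref{lem:ident} with $f=\sigma u$ gives
\begin{gather*}
2J_{t_1}^{t_2}(x,u)=x'P_{t_1}x-\xi_{t_2}'P_{t_2}\xi_{t_2}-\|v\|_{L_2}^2,\\
S_{t_2}'\xi_{t_2}-S_{t_1}'x=Lv:=\int_{t_1}^{t_2}S'\sigma v\,ds .
\end{gather*}
By injectivity, $\xi_{t_2}=y$ if and only if $Lv=d$, where $d=S_{t_2}'y-S_{t_1}'x$. Also $LL'=Q_{t_1}-Q_{t_2}$. For any bounded operator $L$,
\begin{equation}\label{minnorm}
\inf\{\|v\|^2:Lv=d\}=\sup_z\,\big(2z'd-\|L'z\|^2\big).
\end{equation}
Indeed, the inequality $\ge$ is immediate. If the supremum is $m^2<\infty$, scaling $z$ gives $|z'd|\le m\|L'z\|$, and the Riesz theorem provides $v$ with $\|v\|\le m$ and $Lv=d$.

The first formula follows from \eqref{minnorm}. The second follows because the right side of \eqref{minnorm} is unchanged when $L$ is replaced by $(LL')^{1/2}$.

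Finally, if $S_{t_2}'x=0$, the extremal on $[t_2,T]$ with parameters $(x,0)$ vanishes at $T$. Under \eqref{P} and \eqref{O}, Lemma \ref{lem:cont} gives $x=0$.
\end{proof}

The next lemma tests existence on a whole interval by a single inequality.

\begin{lemma}\label{lem:test}
Assume \eqref{A}, and let the canonical triple $(P,S,Q)$ exist on $[t,T]$. The solution of \eqref{dre} with a real terminal value $p$ exists on $[t,T]$ if and only if, for some $\delta>0$,
\begin{equation}\label{test}
2I_t^T(0,y)+y'py\le-\delta|y|^2\qquad\text{for all }y\in X .
\end{equation}
\end{lemma}

\begin{proof}
If the solution exists, its triple $(\tilde P,\tilde S,\tilde Q)$ is real by uniqueness. By Theorem \ref{thm:real}, the left side of \eqref{test} is $\inf_z(z'\tilde Q_tz-2z'y)$. Take $z=\delta y$ with $\delta=(1+\|\tilde Q_t\|)^{-1}$.

Conversely, assume \eqref{test} and let $s\in[t,T]$. For a real extremal on $[s,T]$ with $\xi_s=0$, use the control $u=\sigma'\eta$, extended by zero to $[t,s]$. By \eqref{dual}, $2J_t^T(0,u)=-\eta_T'\xi_T$. So \eqref{test} yields
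\[
\delta|\xi_T|\le|\eta_T-p\xi_T| .
\]
Separating real and imaginary parts extends this to complex extremals with $\xi_s=0$. Put $M_s=1-(p-i)Q_s$. By Lemma \ref{lem:param}, the inequality reads $\delta|Q_sz|\le|M_sz|$. Hence $|z|\le(1+\|p-i\|/\delta)|M_sz|$.

The path $M_s$ is thus norm continuous and uniformly bounded below, and $M_T=1$. By the method of continuity every $M_s$ is invertible. Lemma \ref{lem:change} completes the proof.
\end{proof}

We can now state the representation in its general form. By Theorem \ref{thm:global}, its hypothesis holds on every horizon under \eqref{P} and \eqref{O}.

\begin{theorem}\label{thm:kernel}
Assume \eqref{A}, and let the canonical triple $(P,S,Q)$ exist on $[t,T]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cS_t^T[\psi](x)<\infty$ for some continuous $\psi:X\to\mathbb R$ and some $x$.
\item[(ii)] For some real $\lambda$, the operator $1+(\lambda+i)Q_s$ is invertible for all $s\in[t,T]$.
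\item[(iii)] The DRE has a real solution on $[t,T]$.
\end{enumerate}
If they hold, then for all $x,y\in X$,
\begin{equation}\label{kernel}
I_t^T(x,y)=\half x'P_tx-\tfrac i2\,y'y-\half Q_t^{-1}\big[y-S_t'x\big].
\end{equation}
In particular, $y$ is reachable from $x$ exactly when $y-S_t'x$ lies in the range of $Q_t^{1/2}$.
\end{theorem}

\begin{proof}
Assume (i), and write $J=J_t^T$. We claim that $2J(0,u)\le\lambda_0|\xi_T|^2$ for some $\lambda_0$ and all $u$. Otherwise, after scaling, there are controls $u_n$ with $J(0,u_n)=n$ whose end points tend to $0$. For every $x$,
\[
J(x,u_n)+J(x,-u_n)=2J(x,0)+2n,
\]
and the end points of both trajectories tend to $\Phi(T,t)x$. Then $\cS_t^T[\psi](x)=\infty$ for every continuous $\psi$, contradicting (i).

Thus \eqref{test} holds for $p=-\lambda$ with $\lambda=\lambda_0+1$. Lemmas \ref{lem:test} and \ref{lem:change} give (ii). Lemma \ref{lem:change} also shows that (ii) implies (iii). If $\tilde P$ is a real solution, Theorem \ref{thm:real} gives (i) with $\psi(y)=\half y'\tilde P_Ty$.

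To prove \eqref{kernel}, take $\lambda$ as in (ii), and let $(\tilde P,\tilde S,\tilde Q)$ be the real triple with terminal value $-\lambda$. We drop the subscript $t$ and put $\alpha=\lambda+i$, $Z=(1-\alpha\tilde Q)^{-1}$. Lemma \ref{lem:change}, applied to the real triple, gives
\[
P=\tilde P+\alpha\tilde SZ\tilde S',\qquad S=\tilde SZ,\qquad Q=\tilde QZ .
\]
Since $\tilde Q\succeq0$, the spectral theorem gives $Q^{1/2}=\tilde Q^{1/2}Z^{1/2}$. All functions of $\tilde Q$ are symmetric and commute, and $Z^{1/2}$ is invertible. So $Q^{1/2}$ and $\tilde Q^{1/2}$ have the same range and the same kernel.

Let $d=y-S'x$ and $\tilde d=y-\tilde S'x$. Then $d=Z(\tilde d-\alpha\tilde Qy)$, so $d$ lies in this range if and only if $\tilde d$ does. If neither does, both sides of \eqref{kernel} are $-\infty$. Otherwise write $\tilde d=\tilde Q^{1/2}\tilde g$ with $\tilde g\perp\ker\tilde Q$. Then $d=Q^{1/2}g$, where $g=Z^{1/2}(\tilde g-\alpha\tilde Q^{1/2}y)\perp\ker Q$. Using $Z=1+\alpha\tilde QZ$ twice,
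\begin{align*}
g'g&=\tilde g'Z\tilde g-2\alpha y'Z\tilde d+\alpha^2y'\tilde QZy\\
&=\tilde g'\tilde g+\alpha(\tilde d-y)'Z(\tilde d-y)-\alpha y'y\\
&=\tilde g'\tilde g+x'(P-\tilde P)x-\alpha y'y .
\end{align*}
Hence $x'Px-iy'y-g'g=x'\tilde Px+\lambda y'y-\tilde g'\tilde g$. By Theorem \ref{thm:real}, this equals $2I_t^T(x,y)$.
\end{proof}

\begin{remark}
Under \eqref{P} and \eqref{O}, one canonical triple serves every terminal time $t_2<T$. Since $S_{t_2}'$ is injective, $S_{t_2}$ has dense range. The relations $\hat S_tS_{t_2}=S_t$ and $S_{t_2}'\hat Q_tS_{t_2}=Q_t-Q_{t_2}$ therefore determine the triple $(P,\hat S,\hat Q)$ normalized at $t_2$. Lemma \ref{lem:change} converts it into the canonical triple for that time.
\end{remark}

\section{Solving the DRE}

We again allow $\Sigma$ to be indefinite. Suppose that the canonical triple exists on $[t_0,T]$, and fix a real symmetric $p\in\cL(X)$. Call $t$ \emph{regular} if $M_t=1-(p-i)Q_t$ is invertible, and \emph{singular} otherwise. The regular times form a relatively open set containing $T$. On this set define
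\begin{equation}\label{prop}
\bar p_t=P_t+S_t\big(1-(p-i)Q_t\big)^{-1}(p-i)S_t' .
\end{equation}
This is the propagation formula of \cite{D}, evaluated on the canonical triple.

\begin{theorem}\label{thm:dre}
Assume \eqref{A}, and let the canonical triple exist on $[t_0,T]$.
\begin{enumerate}
\item[(a)] The operator $\bar p_t$ is real, and $\bar p$ solves \eqref{dre} on every compact interval of regular times. The component containing $T$ is the maximal interval of existence for the terminal value $p$.
\item[(b)] For $\nu>0$, the solution $p^\nu$ with terminal value $p+i\nu$ exists on $[t_0,T]$. At every regular time, $p_t^\nu\to\bar p_t$ in norm as $\nu\downarrow0$.
\item[(c)] Under \eqref{P} and \eqref{O}, $\|p_t^\nu\|\to\infty$ at every singular time.
\end{enumerate}
\end{theorem}

\begin{proof}
At a regular time, \eqref{shift} gives for each $x$ an extremal with $\xi_t=x$, $\eta_t=\bar p_tx$ and $\eta_T=p\xi_T$. Then $\im x^*\bar p_tx=\im\xi_T^*p\xi_T=0$. So $\bar p_t$ is both Hermitian and symmetric, hence real. The rest of (a) is Lemma \ref{lem:change}.

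For (b), put $q=p+i\nu$ and $W_t=1+2iQ_t$. Then
\[
2i\big(1-(q-i)Q_t\big)=(q+i)\big(1-(q+i)^{-1}(q-i)W_t\big).
\]
Here $W_t$ is unitary, and $\|(q+i)^{-1}(q-i)\|<1$ by the spectral theorem. The left side is therefore invertible for all $t$. Lemma \ref{lem:change} gives $p^\nu$ by \eqref{prop} with $q$ in place of $p$, and the convergence follows from continuity of inversion.

For (c), suppose that $\|p_t^\nu\|$ is bounded along a sequence $\nu\downarrow0$ with $\nu\le1$. Let $(p^\nu,S^\nu,Q^\nu)$ be the corresponding triples. Apply Lemma \ref{lem:cont}, with $\delta=(2\|p\|+2)^{-1}$, to the extremal with parameters $(x,z)$ for such a triple. Since $|\eta_T|\le(\|p\|+1)|\xi_T|+|z|$, we obtain
\[
|(S_t^\nu)'x+Q_t^\nu z|\le|z|+2c\big(|x|+|p_t^\nu x+S_t^\nu z|\big),
\]
with $c$ independent of $\nu$. Taking $z=0$ bounds $S_t^\nu$. Taking $x=0$ then bounds $Q_t^\nu$. By Lemma \ref{lem:change}, $(1-(q-i)Q_t)^{-1}=1+(q-i)Q_t^\nu$, so these inverses are bounded. Hence $M_t$ is invertible and $t$ is regular.
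\end{proof}

The singular times can also be counted. The argument is that of Smale \cite{Sm} and Uhlenbeck \cite{U}, made applicable here by Lemma \ref{lem:cont}.

\begin{corollary}
Assume \eqref{P}, \eqref{O} and $\Sigma=\sigma\sigma'$. Suppose that \eqref{control} is approximately controllable on every subinterval. Suppose also that the maps $u\mapsto\xi_s$ with $\xi_{t_0}=0$ are compact, as they are when $\dim U<\infty$. Then there are finitely many singular times. Moreover, $\sum_{s>t}\dim\ker M_s$ is the largest dimension of a space of controls on which $2J_t^T(0,u)+\xi_T'p\xi_T$ is positive definite.
\end{corollary}

\begin{proof}
Write this form as $\langle(K_t-1)u,u\rangle$. The operator $K_t$ is compact and self-adjoint, and is the compression of $K_{t_0}$ to $L_2(t,T;U)$. By \eqref{dual}, $K_tu=\sigma'\eta$, where $\eta$ solves the second equation of \eqref{ham} with $\eta_T=p\xi_T$. Extremals with $\xi_t=0$ and $\eta_T-p\xi_T=\zeta$ thus correspond bijectively to solutions of $(1-K_t)u=\sigma'\Phi(T,\cdot)'\zeta$. By \eqref{shift} and the Fredholm alternative, $\dim\ker M_t=\dim\ker(1-K_t)$, and $t$ is regular exactly when this number is zero.

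Let $\mu_j(t)$ be the $j$th largest positive eigenvalue of $K_t$, or $0$ if there is none. It is continuous and nonincreasing in $t$, and $\mu_j(T)=0$. It suffices to show that each $\mu_j$ takes the value $1$ at most once.

Suppose that $\mu_j(t_1)=\mu_j(t_2)=1$ with $t_1<t_2$. In the span of the first $j$ eigenvectors of $K_{t_2}$, choose $u\ne0$ orthogonal to the first $j-1$ eigenvectors of $K_{t_1}$. The variational principle gives $K_{t_1}u=u$. The corresponding extremal has $\xi=0$ and $\sigma'\eta=0$ on $(t_1,t_2)$, so approximate controllability gives $\eta_{t_2}=0$. By Lemma \ref{lem:cont} the extremal vanishes, which contradicts $u\neq0$.
\end{proof}

\subsection{Algorithm}

Under \eqref{P} and \eqref{O}, or for the systems of Remark \ref{rem:scope}, the procedure is as follows.
\begin{enumerate}
\item Integrate \eqref{dre} and \eqref{triple} backwards from $(P,S,Q)_T=(i,1,0)$. No escape can occur, and $\|Q_t\|\le1$.
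\item For a terminal value $p$, evaluate \eqref{prop} at any regular time, before or after escape.
\item If $\Sigma=\sigma\sigma'$, check condition (ii) of Theorem \ref{thm:kernel}. If it holds, the max-plus kernel is \eqref{kernel}. If it fails, every continuous terminal payoff has the value $+\infty$ everywhere.
\end{enumerate}

\section{Sharpness}

The following lower bound applies to every solution of the DRE, so no other choice of particular solution can do better than the canonical one. The transfer of a trajectory to ever faster modes follows the idea of the non-uniqueness examples of Pli\'s \cite{Pl} and Miller \cite{Mi}; see also \cite{DP}.

\begin{theorem}\label{thm:sharp}
For every modulus $\omega$ there are constants $\kappa,c>0$ and coefficients on a half-line $[t_0,\infty)$, with $X=\ell^2$, having the following properties. They satisfy \eqref{P}, the operators $C,\Sigma\succeq0$ have rank at most one, and $B=0$ if $\omega$ is concave. For $T\ge t_0+\pi/2$, every real or complex solution of \eqref{dre} on $[t_0,T]$ satisfies
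\[
\|p_{t_0}\|\,\|p_T\|\ge c\exp\big(2F(T-t_0-\pi/2)\big).
\]
In particular, if \eqref{O} fails and $T-t_0\ge s_*+\pi/2$, there is no solution on $[t_0,T]$.
\end{theorem}

\begin{proof}
We first choose times $a_k\uparrow s_*$, with steps $\tau_k=a_{k+1}-a_k$, and increasing rates $\lambda_k$ such that $\lambda_k\ge1/\rho$ on $[a_k,a_{k+1}]$.

If $\omega(r)=r^2$, take $a_k=k$ and $\lambda_k=k+2$. If $\omega$ is concave, choose $a_0$ with $\omega(\rho(a_0))\le\delta$, where $\delta\le\half$ is fixed below. Then put $\tau_k=\rho(a_k)$ and $\lambda_k=\tau_k^{-2}$. After time $a_k$ we have $|\dot\rho|\le\omega(\tau_k)\le\half$, so $\tau_{k+1}\ge(1-\omega(\tau_k))\tau_k\ge\tau_k/2$. The recursion is therefore well defined, and $a_k\uparrow s_*$. Since also $\tau_k\le\omega(\tau_k)\le\half$,
\begin{equation}\label{rates}
\lambda_k\ge1/\tau_{k+1},\qquad 0\le\lambda_{k+1}-\lambda_k\le6\,\omega(\tau_k)\lambda_k .
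\end{equation}

Let $(e_k)_{k\ge0}$ be the standard basis, $H_0e_k=\lambda_ke_k$ and $\|v\|^2=v'H_0v$. Fix a smooth function $\Theta$ on $[0,1]$ that equals $0$ near $0$ and $\pi/2$ near $1$. On $[a_k,a_{k+1}]$ put $\vartheta=\Theta((t-a_k)/\tau_k)$ and
\begin{gather*}
v=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1},\qquad f=-\sin\vartheta\,e_k+\cos\vartheta\,e_{k+1},\\
N=\big(\dot\vartheta+(\lambda_{k+1}-\lambda_k)\sin\vartheta\cos\vartheta\big)(vf'+fv').
\end{gather*}
Set $N=0$ outside $[a_0,s_*)$, and let $A=-H_0+N$.

If $\omega(r)=r^2$, then $N$ is uniformly bounded on $X$, and we take $H=H_0$, $B=N$. If $\omega$ is concave, \eqref{rates} gives on $[a_k,a_{k+1}]$, in the norm of $\cL(\cV,\cV^*)$,
\[
\|N\|\le c_0\,\omega(\tau_k),\qquad\|\dot N\|\le c_0\,\omega(\tau_k)/\tau_k,
\]
where $c_0$ depends only on $\Theta$. As $\omega(r)/r$ is nonincreasing and $N(a_k)=0$, it follows that $\|N(t)-N(s)\|\le2c_0\,\omega(|t-s|)$ for $|t-s|\le1$. Choose $\delta$ with $c_0\delta\le\half$. Then $H=H_0-N$ and $B=0$ are as in \eqref{P}.

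By the choice of $N$, the function $\xi=m(t)v(t)$ solves $\dot\xi=A\xi$ when $\dot m=-(v'H_0v)m$. Since $v'H_0v\ge1/\rho$ and $1/\rho$ increases,
\begin{equation}\label{decay}
|\Phi(T,a_0)e_0|\le e^{F(a_0)-F(T)}\le e^{-F(T-a_0)} .
\end{equation}
For $T\ge s_*$ the left side is zero, by continuity at $s_*$.

Finally let $t_0=a_0-\pi/2$ and $\gamma=e^{2\lambda_0(t-a_0)}$. Put $C=\gamma e_0e_0'$ and $\Sigma=\gamma^{-1}e_0e_0'$ on $[t_0,a_0]$, and $C=\Sigma=0$ afterwards. If $p$ solves \eqref{dre} on $[t_0,T]$, then $q=e_0'pe_0/\gamma$ satisfies $-\dot q=1+q^2$ on $[t_0,a_0]$. The solution of $\dot y=qy$, $y(a_0)=1$, satisfies $\ddot y=-y$, so
\[
y=\cos(t-a_0)+q(a_0)\sin(t-a_0).
\]
Evaluating $\dot y=qy$ at $t_0$ gives $q(t_0)q(a_0)=-1$. Now $|q(t_0)|\le e^{\pi\lambda_0}\|p_{t_0}\|$, and $|q(a_0)|\le\|p_T\|\,|\Phi(T,a_0)e_0|^2$ by \eqref{mild}. With \eqref{decay}, this proves the theorem for $c=e^{-\pi\lambda_0}$.
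\end{proof}

\section{Conclusion}

The triple started from $(i,1,0)$ is a fundamental solution of the operator DRE with the longest possible life span. It gives the max-plus kernel through \eqref{kernel}, with no controllability assumption. It gives all solutions, including their continuations past escape, through \eqref{prop}. It is global throughout the class \eqref{P} if and only if $\omega$ satisfies the Osgood condition, and $F$ describes its worst growth. The weights $C$ and $\Sigma$ have been assumed bounded, so boundary control is not covered.

\appendix
\section{Appendix}

The first three lemmas use only \eqref{A}. They are mild-solution forms of identities familiar for matrices.

\begin{lemma}\label{lem:ident}
Let $\dot\xi=A\xi+f$ and $-\dot\eta=A'\eta+g$ on $[a,b]$, with $f,g\in L_1(X)$. Then
\begin{equation}\label{dual}
\eta_b'\xi_b-\eta_a'\xi_a=\int_a^b(\eta'f-g'\xi)\,ds .
\end{equation}
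If $(P,S,Q)$ is a triple on $[a,T]$, then $\zeta=P\xi$ satisfies
\begin{equation}\label{Pxi}
-\dot\zeta=A'\zeta+C\xi+P(\Sigma P\xi-f),
\end{equation}
and $S'\xi$ is absolutely continuous with
\begin{equation}\label{Sxi}
\tfrac{d}{ds}(S'\xi)=S'(f-\Sigma P\xi).
\end{equation}
\end{lemma}

\begin{proof}
Insert the variation of constants formulas in \eqref{dual}. The two double integrals on the right cancel by Fubini's theorem, and both sides equal $\int_a^b(\eta_b'\Phi(b,s)f_s-g_s'\Phi(s,a)\xi_a)\,ds$.

Next apply \eqref{mild} for $P$ to $\xi_t$, and substitute $\Phi(s,t)\xi_t=\xi_s-\int_t^s\Phi(s,r)f_r\,dr$. By Fubini's theorem and \eqref{mild} at time $r$, the terms containing $f$ add up to $-\int_t^b\Phi(r,t)'P_rf_r\,dr$. This is \eqref{Pxi}. Finally, \eqref{Sxi} is \eqref{dual} with $\eta=Sz$ and $z$ arbitrary.
\end{proof}

\begin{lemma}\label{lem:param}
Let $(P,S,Q)$ be a triple on $[t,T]$. The extremals on $[t,T]$ are parametrized bijectively by $(x,z)=(\xi_t,\eta_T-P_T\xi_T)$, and
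\[
\eta_t=P_tx+S_tz,\qquad\xi_T=S_t'x+Q_tz .
\]
Consequently, for any bounded operator $D$,
\begin{equation}\label{shift}
\eta_T-(P_T+D)\xi_T=(1-DQ_t)z-DS_t'x .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be continuous and $\dot\xi=A\xi+\Sigma\eta$. By \eqref{Pxi}, the second equation of \eqref{ham} holds if and only if $v=\eta-P\xi$ solves $-\dot v=A'v+P\Sigma v$. This means that $\eta=P\xi+Sz$. Given $(x,z)$, the state is then the unique solution of $\dot\xi=(A+\Sigma P)\xi+\Sigma Sz$ with $\xi_t=x$. The formula for $\xi_T$ follows from \eqref{Sxi}.
\end{proof}

\begin{lemma}\label{lem:change}
Let $(P,S,Q)$ be a triple on $[t_1,T]$ and let $D$ be bounded and symmetric. Put $Z_t=(1-DQ_t)^{-1}$ where this inverse exists. Then $P+SZDS'$ solves \eqref{dre} on every compact interval on which $Z$ exists. The solution with terminal value $P_T+D$ exists on $[t_1,T]$ if and only if $Z$ does, and its triple is $(P+SZDS',\,SZ,\,QZ)$.
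\end{lemma}

\begin{proof}
On such an interval $[a,b]$, the operator $Y=ZD$ is symmetric and satisfies $Y_t-Y_s=Y_t(Q_t-Q_s)Y_s$. So it is Lipschitz in norm, and $-\dot Y=YS'\Sigma SY$ strongly almost everywhere.

Let $x_s=\Phi(s,t)x$ and $y_s=\Phi(s,t)y$. By \eqref{Sxi}, $\frac{d}{ds}(S'x_s)=-S'\Sigma Px_s$. Integrated over $[t,T]$, this shows that $S'$ is strongly continuous. With $\Delta=SYS'$, the product rule gives
\[
-\tfrac{d}{ds}(y_s'\Delta x_s)=y_s'(P\Sigma\Delta+\Delta\Sigma P+\Delta\Sigma\Delta)x_s .
\]
Integrating over $[t,b]$ and adding \eqref{mild} for $P$, we obtain \eqref{mild} for $P+\Delta$.

Conversely, suppose that the solution with terminal value $P_T+D$ exists on $[t,T]$. Let $\tilde z$ denote the left side of \eqref{shift}. By Lemma \ref{lem:param}, both $z$ and $\tilde z$ parametrize the extremals with $x=0$, so $1-DQ_t$ is bijective. For these extremals $\eta_t=S_tZ_t\tilde z$ and $\xi_T=Q_tZ_t\tilde z$, which identifies the triple.
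\end{proof}

The next lemma takes the place of the symplectic transition matrix.

\begin{lemma}\label{lem:mono}
Assume \eqref{P} and \eqref{O}. Let $\beta=384\kappa^5$, and let $s_0$ be any number with $\beta\omega(\rho(s_0))\le1$. On $[a,b]$ put
\[
\eps(s)=\rho\big(s_0+\beta(s-a)\big),\qquad\phi(s)=\int_a^s\frac{d\tau}{\eps(\tau)} .
\]
Then every extremal on $[a,b]$ satisfies
\begin{equation}\label{mono}
|\eta_a|^2+\int_a^b\eps e^{2\phi}|w|^2\,ds\le|\xi_a|^2+e^{2\phi(b)}|w_b|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may take $w$ real. Put $\theta=\omega(\eps)$, so that $\dot\eps=-\beta\theta$, $\beta\theta\le1$ and $\theta\ge\eps^2$. If $\omega$ is concave, then also $\theta\ge\eps$. Give $\cV$ the norm $\|v\|_\eps^2=\|v\|^2+\eps^{-1}|v|^2$, and let $\|\cdot\|_*$ be the dual norm. Extend $H$ by $H(T)$ beyond $T$, and set
\[
G(s)=\int_s^{s+\eps(s)}H(\tau)\,d\tau .
\]
Then $G$ is $C^1$ in $\cL(\cV,\cV^*)$, and
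\[
\kappa^{-1}\eps\|v\|^2\le v'Gv\le\kappa\eps\|v\|^2,\qquad\|\eps^{-1}G-H\|\le\kappa\theta .
\]
Since $\dot G=H(s+\eps)-H(s)-\beta\theta H(s+\eps)$ and $\beta\ge2\kappa^2$,
\begin{equation}\label{Gdot}
-2v'\dot Gv\ge\kappa^{-1}\beta\theta\|v\|^2 .
\end{equation}

Let $g=e^\phi\xi$, $h=e^\phi\eta$ and $n^2=\|g\|_\eps^2+\|h\|_\eps^2$. The system \eqref{ham} becomes
\begin{align*}
\dot g&=\eps^{-1}(1-G)g+f_1,& f_1&=(\eps^{-1}G-H+B)g+\Sigma h,\\
\dot h&=(\eps^{-1}+H)h-f_2,& f_2&=B'h+Cg .
\end{align*}
As maps from $\|\cdot\|_\eps$ to $\|\cdot\|_*$, the operators $B$ and $B'$ have norm at most $2\kappa\sqrt\theta$. The operators $C$, $\Sigma$ and $\eps^{-1}G-H$ have norm at most $\kappa\sqrt\theta$. Hence
\begin{equation}\label{err}
\|f_1\|_*^2+\|f_2\|_*^2\le15\kappa^2\theta n^2 .
\end{equation}
The equation for $h$ gives directly
\begin{equation}\label{hdot}
\tfrac{d}{ds}|h|^2\ge2\kappa^{-1}\|h\|_\eps^2-2\|f_2\|_*\|h\|_\eps\ge\kappa^{-1}\|h\|_\eps^2-\kappa\|f_2\|_*^2 .
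\end{equation}

For $g$ we use an indefinite form. Put
\[
r=(1+G)^{-1}g,\qquad k=2r-g,\qquad E=g'k=2g'(1+G)^{-1}g-|g|^2 .
\]
For almost every $s$, both $r$ and $k$ lie in $\cV$, and
\[
k=(1-G)r,\qquad(1+G)k=(1-G)g .
\]
Since $0\le g'r\le|g|^2$, we have $|E|\le|g|^2$. The operator $(1+G)^{-1}$ is $C^1$ in $\cL(\cV^*,\cV)$, and $g\in L_2(\cV)\cap H^1(\cV^*)$. So $E$ is absolutely continuous, and by \eqref{Gdot},
\begin{equation}\label{Edot}
\begin{split}
\dot E=2k'\dot g-2r'\dot Gr&=2\eps^{-1}k'(1+G)k+2k'f_1-2r'\dot Gr\\
&\ge\kappa^{-1}\big(\|k\|_\eps^2+\beta\theta\|r\|^2\big)-\kappa\|f_1\|_*^2 .
\end{split}
\end{equation}
From $|r|^2=r'k+r'Gr$ we get $|r|^2\le|k|^2+2\kappa\eps\|r\|^2$, and so $\|r\|_\eps^2\le\|k\|_\eps^2+3\kappa\|r\|^2$. Therefore
\[
\|g\|_\eps^2\le8\|r\|_\eps^2+2\|k\|_\eps^2\le24\kappa\big(\|k\|_\eps^2+\|r\|^2\big).
\]
Add \eqref{hdot} and \eqref{Edot}, and use this bound, \eqref{err} and $\beta\theta\le1$. The result is
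\[
\tfrac{d}{ds}\big(E+|h|^2\big)\ge\Big(\frac{\beta}{24\kappa^2}-15\kappa^3\Big)\theta n^2\ge\theta n^2\ge\eps e^{2\phi}|w|^2 .
\]
Integration over $[a,b]$, with $|E|\le|g|^2$ at both ends, gives \eqref{mono}.
\end{proof}

\begin{lemma}\label{lem:cont}
Assume \eqref{P} and \eqref{O}. An extremal that vanishes at one time vanishes identically. Moreover, for every $\delta>0$ there is $c$ such that all extremals on $[a,b]$ satisfy
\[
|\xi_b|\le\delta|\eta_b|+c|w_a| .
\]
\end{lemma}

\begin{proof}
The logarithmic derivative of the weight $\eps e^{2\phi}$ is $(2+\dot\eps)/\eps\ge1/\eps(a)$. So the weight is at least $\eps(a)e^{(s-a)/\eps(a)}$, which tends to $\infty$ for each $s>a$ as $s_0\to\infty$. If $w_b=0$, then \eqref{mono} and Fatou's lemma give $w=0$ on $[a,b]$.

Reversing time and exchanging $\xi$ with $\eta$ produces an extremal for the reversed coefficients $(A',\Sigma,C)$, which again satisfy \eqref{P}. This gives the vanishing at later times. It also turns \eqref{mono} into $|\xi_b|^2\le|\eta_b|^2+c|w_a|^2$. Apply this last inequality to $(\xi,\delta\eta)$, which is an extremal for the coefficients $(A,\delta C,\Sigma/\delta)$.
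\end{proof}

\end{document}
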